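# The Optimal Remainder of the Linear Functional Strategy with Multiple Kernels

Claude

*Autonomous unpublished manuscript*

The linear functional strategy combines $p$ regularized kernel predictors by least squares on the same $m$ examples that were used to train them. Pereverzyev and Tkachenko showed that it matches the best linear combination up to $O(m^{-1/2}\log(1/\eta))$ with confidence $1-\eta$, provided that the target lies in the sum of the kernel spaces and the Gram matrix is well-conditioned. We remove the first assumption and determine how the remainder depends on $m$, $p$, $\eta$, the regularization parameter and the conditioning. A lower bound shows that no other choice of coefficients has a smaller worst-case remainder, up to an absolute constant for $\eta\le1/p$ and up to a factor $\log p$ otherwise. For a fixed regularization parameter we also remove the second assumption: the excess squared error is of order $1/m$ in probability, even if the Gram matrix degenerates. The upper bounds cover Tikhonov regularization and Landweber iteration.

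**Keywords:** linear functional strategy, Multiple Kernel Learning, aggregation, oracle inequality, minimax lower bound

## 1. INTRODUCTION

Supervised learning seeks to predict an output $v\in\mathbb R$ from an input $u\in U\subset\mathbb R^d$, given examples $z=\{(u_i,v_i)\}_{i=1}^m$. Each Mercer kernel $K_j$, with Reproducing Kernel Hilbert Space $X_{K_j}$, provides a Tikhonov predictor

$$x_j=\arg\min_{x\in X_{K_j}}\ \frac1m\sum_{i=1}^m(v_i-x(u_i))^2+\alpha\|x\|_{K_j}^2. \tag{1}$$

Multiple Kernel Learning (MKL) uses several kernels $K_1,\dots,K_p$ at once, usually at the price of an iterative optimization [1]. Building on the linear functional strategy (LFS) of [2, 3], Pereverzyev and Tkachenko [4] proposed the one-step MKL-LFS predictor

$$x_z=\sum_{j=1}^p\tilde c_jx_j,\qquad \tilde G\tilde c=\tilde g,\qquad \tilde G_{jl}=\frac1m\sum_{i}x_j(u_i)x_l(u_i),\qquad \tilde g_j=\frac1m\sum_iv_ix_j(u_i). \tag{2}$$

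Let $x^\dagger$ be the regression function, $\|\cdot\|$ the $L_2$-norm of the input distribution, and

$$r_z=\min_{c\in\mathbb R^p}\Big\|x^\dagger-\sum_jc_jx_j\Big\|.$$

The main theorem of [4] assumes $x^\dagger\in X_{K_+}$, where $K_+=\sum_jK_j$, and states that with confidence $1-\eta$

$$\|x^\dagger-x_z\|\le r_z+O\big(m^{-1/2}\log(1/\eta)\big). \tag{3}$$

Its proof treats $p$, the norm of $\tilde G^{-1}$ and the norms $\|x_j\|_{K_+}$ as constants, although the last two may grow with $m$. The strategy has since been applied to Nyström subsampling [5], functional regression [6] and covariate shift [7]. The recent multiple kernel result of Holzleitner et al. [7] still assumes that $\tilde G^{-1}$ stays bounded.

Sharp results are known in two neighboring settings. For candidates independent of the sample, Tsybakov [8] found the optimal squared remainder $p/m$, and least squares was analyzed by Cohen et al. [9] and Hsu et al. [10]. Shamir [11] showed that rare large values of the candidates force an additional term. For affine estimators built from the aggregation sample itself, Bellec [12] and Peng [13] obtained optimal rates for a fixed design and the empirical norm, using criteria penalized by the noise variance. Neither setting covers (2), where the design is random, the sample is used twice and there is no penalty.

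We leave the algorithm (2) unchanged and strengthen its analysis. Let $\gamma_z$ be the smallest eigenvalue of $\tilde G$. Theorem 1 replaces the remainder in (3) by an absolute constant times

$$\sqrt{\frac{p+\log(1/\eta)}m}+\frac{p\log(2p/\eta)}{\gamma_z\,m\,\alpha}, \tag{4}$$

with no smoothness assumption on $x^\dagger$. Neither the conditioning nor $\alpha$ enters the term of order $m^{-1/2}$. Theorem 2 shows that for fixed $\alpha$ the rate $m^{-1/2}$ holds with no assumption on $\tilde G$ at all. Theorem 3 shows that both terms of (4), apart from the $\log p$, are unavoidable for every rule of choosing the coefficients.

Section 2 contains these theorems and their proofs. Section 3 gives three examples, one of which shows that (3) fails in part of the range $\alpha\ge m^{-1}$ considered in [4]. Section 4 discusses what remains open.

## 2. MAIN RESULTS

The examples are drawn independently from a distribution $\rho$ with input marginal $\rho_U$, and $x^\dagger(u)=\mathbb E(v|u)$. Outputs and kernels are bounded, and we rescale so that $|v|\le1$ and $K_j(u,u)\le1$.

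We write $\|f\|_m^2=m^{-1}\sum_if(u_i)^2$, and $\|f\|_\infty$ for the essential supremum. The symbol $|\cdot|$ denotes the norm of a vector or operator in the Hilbert space at hand, and $|a|_1=\sum_j|a_j|$. Put

$$Q[Y]=\frac1m\sum_{i=1}^mY(u_i,v_i)-\int Y\,d\rho .$$

If the function $Y$ depends on the sample, it is held fixed in the integral.

Let $k_j(u)=K_j(u,\cdot)$, $T_j=\mathbb E\,k_j\otimes k_j$ and $b_j=\mathbb E\,vk_j$, and let $\tilde T_j,\tilde b_j$ be the corresponding sample means. We consider predictors and their population versions

$$x_j=\varphi_j(\tilde T_j)\tilde b_j,\qquad \bar x_j=\varphi_j(T_j)b_j .$$

The real filters $\varphi_j$ are assumed to satisfy, for some $\alpha\in(0,1]$, $M\ge1$ and complex measures $\mu_j$ of total variation at most $M$,

$$\varphi_j(s)=\int\frac{d\mu_j(w)}{s-w},\qquad |s-w|\ge\frac{s+\alpha}M\qquad(s\in[0,1],\ w\in\operatorname{supp}\mu_j). \tag{5}$$

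The use of such representations in kernel regression follows Li et al. [14]. Tikhonov regularization with any parameters $\alpha_j\ge\alpha$ satisfies (5) with $M=1$, by taking the unit mass at $-\alpha_j$. Landweber iteration is treated in Remark 2. Unless stated otherwise, $C$ denotes a constant that depends only on $M$ and may change from line to line.

For $a\in\mathbb R^p$ put

$$f_a=\sum_ja_jx_j,\qquad \bar f_a=\sum_ja_j\bar x_j,\qquad \delta_a=f_a-\bar f_a .$$

Let $G$ and $\bar G$ be the $L_2$ Gram matrices of $(x_j)$ and $(\bar x_j)$, and let $\bar\gamma$ be the smallest eigenvalue of $\bar G$. Let $x^*=f_{c^*}$ be the $L_2$-projection of $x^\dagger$ onto $\mathcal L_z=\operatorname{span}\{x_j\}$.

The system in (2) is always solvable, and it says that $v-x_z$ is empirically orthogonal to $\mathcal L_z$. Hence $h=x_z-x^*$ satisfies

$$\|x^\dagger-x_z\|^2=r_z^2+\|h\|^2,\qquad \|h\|_m^2=Q[(v-x^*)h]. \tag{6}$$

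We use two Bernstein inequalities for functions with values in a separable Hilbert space that do not depend on the sample. Let $s\ge1$. If $|Y|\le L$ and $\mathbb E|Y|^2\le\sigma^2$, then with probability at least $1-2e^{-s}$ (Pinelis [15])

$$|Q[Y]|\le\sigma\sqrt{2s/m}+2Ls/m. \tag{7}$$

If $|Y|^2\le D$ and $\mathbb E\,Y\otimes Y\preceq I$, then with probability at least $1-8(1+\mathbb E|Y|^2)e^{-s}$

$$|Q[Y\otimes Y]|\le\sqrt{2Ds/m}+Ds/m. \tag{8}$$

This is the intrinsic dimension inequality of [16, Chapter 7] and [17]. The variance bound used is $mD\,\mathbb E\,Y\otimes Y$ with its largest eigenvalue raised to $mD$.

Let $\Psi_j(u)=(T_j+\alpha)^{-1/2}k_j(u)$, and fix $N\ge1$ such that $|\Psi_j|^2\le N$ almost surely for all $j$. **The value $N=1/\alpha$ is always admissible.** For $f\in X_{K_j}$ put $[f]_j=|(T_j+\alpha)^{1/2}f|$. Then

$$f(u)=\langle(T_j+\alpha)^{1/2}f,\Psi_j(u)\rangle,\qquad \|f\|\le[f]_j,\qquad \|f\|_\infty\le\sqrt N\,[f]_j. \tag{9}$$

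For $0<\eta\le1/2$ we set

$$t=\log\frac1\eta,\qquad \ell=\log\frac{2p}\eta,\qquad \nu^2=\frac{N\ell}m,\qquad \gamma_0=C_0\,p\,\nu^2 ,$$

where $C_0\ge2$ is a sufficiently large constant depending only on $M$. We shall use the sample size condition

$$m\ge C_0N\log(2pN/\eta). \tag{10}$$

**Lemma 1.** *We have $[\bar x_j]_j\le M^2$. Under (10), with confidence $1-\eta/2$,*

$$|Q[\Psi_j\otimes\Psi_j]|\le\frac1{2M},\qquad [x_j-\bar x_j]_j\le C\nu\qquad(j=1,\dots,p), \tag{11}$$

$$\tfrac34\bar G-\tfrac14\gamma_0I\ \preceq\ G,\ \tilde G\ \preceq\ \tfrac54\bar G+\tfrac14\gamma_0I. \tag{12}$$

*Proof.* The constants $C$ below do not depend on $C_0$. Fix $j$, omit it from the notation, and complexify $X_{K_j}$. Let $S=(T+\alpha)^{1/2}$, $R_w=S(T-w)^{-1}S$ and $x^w=(T-w)^{-1}b$.

By (5), $|R_w|\le M$. Also $|S^{-1}b|\le1$, because $|\mathbb E\,vf(u)|\le\|f\|\le[f]$. Therefore $[x^w]\le M$ and $[\bar x]\le M^2$.

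Put $\Delta=Q[\Psi\otimes\Psi]=S^{-1}(\tilde T-T)S^{-1}$. By (8) with $s=C\log(2pN/\eta)$ and by (10), we have $|\Delta|\le1/(2M)$ for all $j$ with confidence $1-\eta/6$. On this event the operator $S(\tilde T-w)^{-1}S=(I+R_w\Delta)^{-1}R_w$ has norm at most $2M$. The standard identity (cf. Smale and Zhou [18])

$$(\tilde T-w)^{-1}\tilde b-x^w=(\tilde T-w)^{-1}Q[(v-x^w)k]$$

then gives

$$[x-\bar x]\le2MZ,\qquad Z=\int\big|Q[(v-x^w)\Psi]\big|\,d|\mu|(w).$$

By (9), the vector $(v-x^w)\Psi$ has norm at most $(1+M)N$ and second moment at most $(1+M)^2N$. Integrating the tail bound (7) and applying Minkowski's inequality, we obtain $(\mathbb EZ^\ell)^{1/\ell}\le C(\nu+\nu^2)\le C\nu$. Markov's inequality yields $Z\le C\nu$ for all $j$ with confidence $1-\eta/6$. This proves (11).

Under (11) we have $\|f\|_m^2\le\frac32[f]_j^2$ on $X_{K_j}$. So for every $a$

$$\|\delta_a\|+\|\delta_a\|_m\le 3\sum_j|a_j|\,[x_j-\bar x_j]_j\le C\nu|a|_1\le C\nu\sqrt p\,|a|. \tag{13}$$

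Let $\Gamma=\bar G+\gamma_0I$. The vector $\Gamma^{-1/2}(\bar x_j(u))_{j=1}^p$ has second moment matrix at most $I$. Its squared norm is at most $M^4pN/\gamma_0=M^4m/(C_0\ell)$. By (8) with $s=C\ell$, with confidence $1-\eta/6$,

$$\big|\|\bar f_a\|_m^2-\|\bar f_a\|^2\big|\le CC_0^{-1/2}a^\top\Gamma a\qquad\text{for all }a.$$

The right side of (13) is at most $CC_0^{-1/2}(a^\top\Gamma a)^{1/2}$. Hence both $\|f_a\|^2$ and $\|f_a\|_m^2$ differ from $a^\top\bar Ga$ by at most $CC_0^{-1/2}a^\top\Gamma a$. For large $C_0$ this gives (12). □

**Theorem 1.** *Assume (5) and (10), and put $\varepsilon^2=pN\ell/(\gamma_zm)$. With confidence $1-\eta$, whenever $\varepsilon^2\le1/C_0$,*

$$\|x^\dagger-x_z\|^2\le(1+C\varepsilon^2)\,r_z^2+C\,\frac{p+t}m+C\varepsilon^2\nu^2(1+|c^*|_1)^2, \tag{14}$$

*and*

$$\|x^\dagger-x_z\|\le r_z+C\left(\sqrt{\frac{p+\log(1/\eta)}m}+\frac{pN\log(2p/\eta)}{\gamma_z\,m}\right). \tag{15}$$

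*Proof.* We work on the event of Lemma 1. The condition $\varepsilon^2\le1/C_0$ means $\gamma_z\ge\gamma_0$. If $\bar\gamma<\gamma_0/2$, then (12) excludes this and there is nothing to prove. So let $\bar\gamma\ge\gamma_0/2$. Then (12) gives

$$\tfrac14\bar G\preceq G,\ \tilde G\preceq2\bar G. \tag{16}$$

The deterministic number $\bar\varepsilon=\nu\sqrt{p/\bar\gamma}$ satisfies $\bar\varepsilon\le1$ and $\bar\varepsilon^2\le2\varepsilon^2$. Since $\bar\gamma\le M^4$, we also have $\nu\sqrt p\le C\bar\varepsilon$.

Let $\Phi(u)=\bar G^{-1/2}(\bar x_j(u))_{j=1}^p$. Its components form an orthonormal basis of $\operatorname{span}\{\bar x_j\}$, and

$$|\Phi|^2\le\Lambda:=M^4pN/\bar\gamma,\qquad \Lambda\ge1,\qquad \Lambda\ell/m=M^4\bar\varepsilon^2 .$$

Let $\bar f$ be the projection of $x^\dagger$ onto this span, and put $e_0=x^\dagger-\bar f$ and $\xi=v-x^\dagger(u)$. Then $\|\bar f\|_\infty\le\sqrt\Lambda$ and $\mathbb E(v-\bar f)^2\le1$. None of these functions depends on the sample. Outside a further event of probability $\eta/2$, for all $j$,

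$$
\begin{aligned}
&\text{(a)}\quad |Q[\Phi\otimes\Phi]|\le C\bar\varepsilon,\\
&\text{(b)}\quad |Q[\Phi\otimes\Psi_j]|\le C\big(\nu\sqrt p+\sqrt{\Lambda N}\,\ell/m\big)\le C\bar\varepsilon,\\
&\text{(c)}\quad |Q[(v-\bar f)\Psi_j]|\le C\big(\nu+\sqrt{\Lambda N}\,\ell/m\big)\le C\nu,\\
&\text{(d)}\quad |Q[e_0\Phi]|\le C\bar\varepsilon\big(\|e_0\|+\|e_0\|_\infty\sqrt{\ell/m}\big),\\
&\text{(e)}\quad |Q[\xi\Phi]|\le C\sqrt{(p+t)/m}.
\end{aligned}
$$

Here (a) follows from (8), and (b)–(d) from (7), with $s=C\ell$. In (b) we use the Hilbert–Schmidt norm, whose second moment is at most $pN$.

For (e), condition on inputs for which (a) holds. The $\xi_i$ are then independent, centered and bounded by 2, and $\|\langle a,\Phi\rangle\|_m\le C$ for every unit vector $a$. Hoeffding's inequality and a union bound over a $1/2$-net of the unit sphere with at most $5^p$ points give (e).

Put $\omega=r_z+\nu(1+|c^*|_1)$ and $e_1=\bar f-\bar f_{c^*}$. By orthogonality and (13),

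$$\|e_0\|^2+\|e_1\|^2=\|x^\dagger-\bar f_{c^*}\|^2\le C\omega^2 .$$

Since $e_0=x^\dagger-\bar f_{c^*}-e_1$, we also have

$$\|e_0\|_\infty\sqrt{\ell/m}\le\big(1+M^2\sqrt N|c^*|_1+\sqrt\Lambda\|e_1\|\big)\sqrt{\ell/m}\le C\omega .$$

Thus the right side of (d) is at most $C\bar\varepsilon\omega$.

Now write $h=f_a=\bar f_a+\delta_a$ and $v-x^*=(v-\bar f)+e_1-\delta_{c^*}$. Then (6) becomes

$$\|h\|_m^2=Q[(\xi+e_0+e_1)\bar f_a]+Q[(v-\bar f)\delta_a]+Q[e_1\delta_a]-Q[\delta_{c^*}\bar f_a]-Q[\delta_{c^*}\delta_a]. \tag{17}$$

By (13) and $|a|\le\bar\gamma^{-1/2}\|\bar f_a\|$,

$$\sum_j|a_j|\,[x_j-\bar x_j]_j\le C\bar\varepsilon\|\bar f_a\|,\qquad \sum_j|c_j^*|\,[x_j-\bar x_j]_j\le C\omega .$$

We expand $\bar f_a$ and $e_1$ in the basis $\Phi$, and represent each $x_j-\bar x_j$ by (9). The five terms of (17) are then bounded in absolute value as follows.

- By (e), (d) and (a), the first is at most $C\big(\sqrt{(p+t)/m}+\bar\varepsilon\omega\big)\|\bar f_a\|$.
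- By (c), the second is at most $C\nu\bar\varepsilon\|\bar f_a\|$.
- By (b), the third is at most $C\bar\varepsilon^2\omega\|\bar f_a\|$ and the fourth is at most $C\bar\varepsilon\omega\|\bar f_a\|$.
- By the Cauchy–Schwarz inequality and (13), the fifth is at most $C\bar\varepsilon\omega\|\bar f_a\|$.

By (16), $\|h\|_m^2\ge\|\bar f_a\|^2/4$ and $\|h\|^2\le2\|\bar f_a\|^2$. Consequently

$$\|h\|\le C\big(\sqrt{(p+t)/m}+\bar\varepsilon\omega\big),$$

and (14) follows from (6).

Finally, $\|x^*\|\le1$ and (16) give $|c^*|_1\le2\sqrt{p/\bar\gamma}$, so that $\nu(1+|c^*|_1)\le C\varepsilon$. Taking square roots in (14) and using $r_z\le1$, we obtain (15). □

**Remark 1.** With $N=1/\alpha$, the remainder in (15) can be computed from the data. The condition $\varepsilon^2\le1/C_0$ only asks that its second term be below a constant. If $p$ and $\eta$ are fixed and $\gamma_z$ is bounded below, the remainder is $O(m^{-1/2})$ for all $\alpha\ge m^{-1/2}$, uniformly over kernels and distributions. If $\alpha$ is also fixed, (14) gives $\|x^\dagger-x_z\|^2\le r_z^2+O(1/m)$. The remainder in (3) then improves to $O(1/m)$ whenever $r_z$ stays away from zero.

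**Remark 2.** Landweber iteration and *a posteriori* parameter choice were left for future work in [4]. The filter of $n\le1/\alpha$ Landweber steps is $\varphi(s)=(1-(1-s)^n)/s$. By Cauchy's formula it has the form (5) with

$$d\mu(w)=\frac{(1-w)^n}{2\pi iw}\,dw$$

on the boundary of the triangle with vertices $-1/n$ and $3/2\pm i(3/2+1/n)/4$. On this boundary $|s-w|\ge(s+1/n)/5$, and in particular $|w|\ge1/(5n)$. On the slanted sides $w=-1/n+y(1\pm i/4)$, and

$$|1-w|^2\le(1+1/n)^2(1-y/5),\qquad\text{so that}\qquad |1-w|^n\le e^{1-ny/10}.$$

On the vertical side $|1-w|\le1\le|w|$. Hence (5) holds with an absolute constant $M$.

If each filter is selected by any data-dependent rule from $B$ prescribed filters satisfying (5), a union bound gives Theorem 1 at confidence $1-\eta$, with $\eta B^{-p}$ in place of $\eta$ in its conditions and bounds.

We now drop the assumption on the Gram matrix. The predictor $x_z$ depends on the space $\mathcal L_z$ and not on its basis, so we first give a bound that involves no basis.

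Let $\Pi$ be the orthogonal projection of $X_{K_+}$ onto the orthogonal complement of the functions that vanish $\rho_U$-almost everywhere. By separability, almost surely all such functions vanish at all the $u_i$. Thus replacing $f$ by $\Pi f$ changes neither its $L_2$ class nor its sample values. Define $k_+$ and $T_+$ from $K_+$ as before. For $0<\tau\le1$ let $\Psi_+=(T_++\tau)^{-1/2}k_+$, and let $N_+\ge1$ be a bound for $|\Psi_+|^2$. The value $N_+=p/\tau$ is always admissible.

**Lemma 2.** *Let $\sigma^2=m^{-1}N_+\log(2N_+/\eta)$ be smaller than a suitable absolute constant. With confidence $1-\eta$, the condition*

$$\tau\|f\|_{K_+}^2\le\max\{\|f\|^2,\|f\|_m^2\}\qquad\text{for all }f\in\Pi\mathcal L_z \tag{18}$$

*implies $\|x^\dagger-x_z\|^2\le r_z^2+C\sigma^2$ for every solution of (2).*

*Proof.* By (7) and (8), with confidence $1-\eta$ both $|Q[v\Psi_+]|$ and $|Q[\Psi_+\otimes\Psi_+]|$ are at most $C\sigma\le1/4$. Put $[f]^2=\|f\|^2+\tau\|f\|_{K_+}^2$. Then $\|f\|^2$ and $\|f\|_m^2$ differ by at most $[f]^2/4$. So for $f\in\Pi\mathcal L_z$, (18) gives

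$$[f]^2\le2\max\{\|f\|^2,\|f\|_m^2\}\le2\min\{\|f\|^2,\|f\|_m^2\}+[f]^2/2 .$$

Hence $[f]\le2\min\{\|f\|,\|f\|_m\}$, and in particular $[\Pi x^*]\le2$. By (6),

$$[\Pi h]^2/4\le\|h\|_m^2\le C\sigma(1+[\Pi x^*])\,[\Pi h].$$

Therefore $\|h\|\le[\Pi h]\le C\sigma$. □

**Theorem 2.** *Let $\rho$, the kernels and the filters (5) be fixed, with no assumption on $G$, $\bar G$ or $\tilde G$. For every $\eta\in(0,1)$ there are $C_\eta$ and $m_\eta$, which may depend on these fixed objects, such that for each $m\ge m_\eta$, with confidence $1-\eta$, every solution of (2) satisfies*

$$\|x^\dagger-x_z\|^2\le r_z^2+C_\eta/m .$$

*Proof.* Let $\beta_z$ be the supremum of $\|f\|_{K_+}/\|f\|$ over nonzero $f\in\Pi\mathcal L_z$, with $\beta_z=0$ if there are none. It suffices to show that $\beta_z$ is bounded in probability. Then (18) holds with confidence $1-\eta/2$ for some fixed $\tau$ and all large $m$, and Lemma 2 applies at level $\eta/2$. We use the first nonvanishing Taylor term, a device known from singular Wald tests [19].

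Regard $\Theta=(k_j\otimes k_j,\ vk_j)_{j=1}^p$ as a bounded random element of a Hilbert space, with Hilbert–Schmidt norms on the operator components. Let $\chi_n$ be orthonormal eigenvectors of its covariance operator for all the positive eigenvalues $\lambda_n$, and let $E_0$ be their closed span. Then $y_m=Q[\Theta]$ lies in $E_0$ almost surely. By the central limit theorem in Hilbert spaces, $\sqrt m\,y_m$ converges in law to

$$W=\sum_n\sqrt{\lambda_n}\,\zeta_n\chi_n,$$

where the $\zeta_n$ are independent standard normal variables.

For $y=(A_j,a_j)_{j=1}^p$ in the ball $\mathcal B=\{y\in E_0:|y|<\alpha/(2M)\}$ define

$$X_j(y)=\Pi\operatorname{Re}\int(T_j+A_j-w)^{-1}(b_j+a_j)\,d\mu_j(w).$$

Here $X_{K_j}$ is embedded contractively in $X_{K_+}$. Since $|(T_j-w)^{-1}|\le M/\alpha$, the Neumann series expands $X_j$ into a series of continuous homogeneous polynomials that converges geometrically on $\mathcal B$. With probability tending to one, $y_m\in\mathcal B$, and then $X_j(y_m)=\Pi x_j$.

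Let $q$ be the largest dimension of $\operatorname{span}\{X_j(y)\}$ over $y\in\mathcal B$. If $q=0$, then $\beta_z=0$ whenever $y_m\in\mathcal B$. Otherwise renumber the kernels so that the exterior product

$$F(y)=X_1(y)\wedge\dots\wedge X_q(y)$$

does not vanish identically. Then $F(y)=F_k(y)+O(|y|^{k+1})$ for a nonzero continuous homogeneous polynomial $F_k$ of some degree $k\ge0$. Hence $m^{k/2}F(y_m)$ converges in law to $F_k(W)$.

We claim that $F_k(W)\ne0$ almost surely. For $k=0$ this is clear. For $k\ge1$, choose a scalar coordinate $P$ of $F_k$ that is not identically zero. By continuity, its restriction to $\operatorname{span}\{\chi_1,\dots,\chi_n\}$ is nonzero for some $n$. Given the remaining $\zeta_i$, the variable $P(W)$ is a polynomial in $\zeta_1,\dots,\zeta_n$ whose part of degree $k$ is this restriction. Its zero set has Lebesgue measure zero, which proves the claim.

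The inclusion $J:\Pi X_{K_+}\to L_2(U,\rho_U)$ is compact and injective, with norm at most $\sqrt p$. Its singular value decomposition shows that $\wedge^qJ$ is injective too. By the continuous mapping theorem, $F(y_m)\ne0$ with probability tending to one, and

$$R_m=\frac{|F(y_m)|}{|(\wedge^qJ)F(y_m)|}$$

converges in law to a finite random variable.

When $F(y_m)\ne0$, the maximality of $q$ implies that $X_1(y_m),\dots,X_q(y_m)$ span $\Pi\mathcal L_z$. Let $s_1\ge\dots\ge s_q$ be the singular values of $J$ on this space. Then $R_m=(s_1\cdots s_q)^{-1}$, and so

$$\beta_z=1/s_q\le p^{(q-1)/2}R_m .$$

Thus $\beta_z$ is bounded in probability. □

The constant in Theorem 2 depends on the problem. The last theorem shows that this dependence is unavoidable, and that among uniform bounds (15) is optimal.

**Theorem 3.** *Consider the predictors (1) with $\alpha\in(0,1]$, and put $N=1/\alpha$. Let $p\ge2$, $\eta\le1/64$ and $\gamma_0\le\gamma\le10^{-5}$, and assume (10). There are a finite set $U$ and kernels with $K_j(u,u)\le1$ that have the following property. For every rule $z\mapsto\hat c\in\mathbb R^p$ there is a distribution with $|v|\le1$ under which, with probability greater than $\eta$, both $\gamma_z\ge\gamma$ and*

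$$\|x^\dagger-f_{\hat c}\|\ge r_z+c_1\left(\sqrt{\frac{p+\log(1/\eta)}m}+\frac{p\log(1/\eta)}{\gamma\,m\,\alpha}\right). \tag{19}$$

*Here $c_1>0$ is an absolute constant.*

*Proof.* It suffices to obtain each of the orders $\sqrt{t/m}$, $\sqrt{p/m}$ and $pt/(\gamma m\alpha)$ separately, and then to use the construction for the largest one.

Put $\kappa=10^5\gamma\le1$. We take kernels $K_j(u,u')=\frac\alpha2\psi_j(u)\psi_j(u')$ and distributions such that

$$\psi_j^2\le2/\alpha,\qquad \|\psi_j\|\le1,\qquad \langle x^\dagger,\psi_j\rangle\ge\tfrac1{16},\qquad (\langle\psi_j,\psi_l\rangle)_{j,l}\succeq\tfrac\kappa4I. \tag{20}$$

Then $\bar x_j=\langle x^\dagger,\psi_j\rangle(\|\psi_j\|^2+2)^{-1}\psi_j$, so $\bar\gamma\ge\kappa/(4\cdot48^2)\ge2\gamma$. By (12), $\gamma_z\ge\gamma$ with confidence $1-\eta/2$. On this event $\mathcal L_z$ equals $\mathcal S=\operatorname{span}\{\psi_j\}$, and it is always contained in $\mathcal S$.

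It is therefore enough to show that, for one of our distributions, the error of any given $\mathcal S$-valued estimator exceeds $r=\operatorname{dist}(x^\dagger,\mathcal S)$ by the required amount with probability at least $2\eta$.

We use the Bretagnolle–Huber inequality [20, Chapter 2]: any test between two laws with Kullback–Leibler divergence at most $D$ has average error probability at least $e^{-D}/4$. For $D=t/2$ this equals $\sqrt\eta/4\ge2\eta$. We also use the functions

$$H_j(u)=\cos(2\pi ju/p)+\sin(2\pi ju/p),\qquad j,u\in\{1,\dots,p\}.$$

They are orthonormal for the uniform distribution, with $|H_j|\le\sqrt2$ and $H_j(p)=1$.

*The first term.* Let $U=\{1,\dots,p\}$ and $\psi_j=H_j$. Let $\rho_U$ be the equal mixture of the uniform distribution and the unit mass at $p$. Put $v=1$ at $u=p$. At $u<p$ let $v=\pm1$ with mean $\tau\sigma_u$, where $\sigma_u=\pm1$ and $0<\tau\le1/4$. Then (20) holds and $r=0$. Reversing one sign $\sigma_u$ gives a divergence of at most $3m\tau^2/(2p)$ between the sample laws. Both choices of $\tau$ below are admissible, since $\gamma_0\le10^{-5}$ implies $m\ge10^5p\ell$.

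For $\tau^2=t/(3m)$, the two constant sign vectors give divergence at most $t/2$ and targets at distance at least $\tau$. Under one of them the error is at least $\tau/2$ with probability at least $2\eta$.

For $\tau^2=p/(3m)$, draw the signs uniformly, as in Assouad's lemma, and estimate $\sigma_u$ by the sign of the prediction at $u$. Each estimate is wrong with probability at least $e^{-1/2}/4>1/8$. So for some sign vector the fraction of wrong signs is at least $1/16$ with probability at least $1/16\ge2\eta$. The error is then at least $\tau/8$.

*The second term.* Following an idea of Shamir [11], we use a rare input of unknown probability. Choose $s_j\in\{0,\pm1\}$ with $\sum_js_j=0$ and $\sum_js_j^2=p':=2\lfloor p/2\rfloor$. Put $\pi_0=\kappa\alpha/(4p')\le1/8$. For $\theta\in[1,2]$ define the following problem on $U=\{1,\dots,p+4\}$.

| Input $u$ | Probability | $\psi_j(u)$ | Output $v$ |
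|---|---|---|---|
| $1,\dots,p$ | $1/(4p)$ each | $\sqrt\kappa\,H_j(u)$ | 0 |
| $p+1$ | $1/4$ | 1 | 1 |
| $p+2$ | $1/4$ | $s_j\sqrt{\kappa/p'}$ | 1 |
| $p+3$ | $\theta\pi_0$ | $s_j/\sqrt\alpha$ | 0 |
| $p+4$ | $1/4-\theta\pi_0$ | 0 | 0 |

Here $\|\psi_j\|^2\le(2+3/2)/4$ and $\langle x^\dagger,\psi_j\rangle\ge(1-2^{-1/2})/4$. The first row alone contributes $\kappa I/4$ to the Gram matrix. So (20) holds.

For $f=\sum_ja_j\psi_j$, put $y=f(p+2)$ and let $a^\perp$ be the component of $a$ orthogonal to $(s_j)$. Then

$$4\|x^\dagger-f\|^2=\kappa|a^\perp|^2+\Big(1-\sum_ja_j^\perp\Big)^2+y^2+(1-y)^2+\theta y^2 .$$

Since $y$ and $a^\perp$ vary independently,

$$\|x^\dagger-f\|^2-r^2\ge\frac34\Big(y-\frac1{2+\theta}\Big)^2 .$$

Compare $\theta=1$ with $\theta=1+\tau$, where $\tau^2=p't/(\kappa m\alpha)\le1$. The two values of $1/(2+\theta)$ differ by at least $\tau/12$. Bounding the divergence of one observation by its $\chi^2$-divergence, we see that the sample laws have divergence at most $2m\pi_0\tau^2=t/2$. Under one of them, therefore,

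$$\|x^\dagger-f_{\hat c}\|^2\ge r^2+\tfrac34(\tau/24)^2$$

with probability at least $2\eta$. As $r\le1$, this gives $\|x^\dagger-f_{\hat c}\|\ge r+\frac14(\tau/24)^2$. □

For $p\ge2$ and $\eta\le1/p$ we have $\ell\le3t$, so on the event $\gamma_z\ge\gamma$ the upper bound (15) matches (19) up to an absolute constant. In this sense MKL-LFS is minimax optimal among all ways of choosing the coefficients, including hold-out and cross-validation.

## 3. ANALYTICAL ILLUSTRATIONS

**Example 1: failure of (3) for small $\alpha$.** The problems in Theorem 3 vary with $m$. For MKL-LFS, a second term is needed even for a fixed problem that satisfies all the assumptions of [4].

Let $\alpha=m^{-\theta}$ with $1/2<\theta<1$, and choose $1<\beta<2\theta$. On $U=[0,1]\cup\{2\}$ let $\rho_U$ be the equal mixture of Lebesgue measure and the unit mass at 2. Let $v$ be uniform on $\{0,1\}$ and independent of $u$, so that $x^\dagger=1/2$. Take $K_1=1$ and

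$$K_2(u,u')=\frac{\sum_{n\ge1}n^{-\beta}\cos2\pi n(u-u')}{\sum_{n\ge1}n^{-\beta}}\qquad(u,u'\in[0,1]),$$

with $K_2(2,2)=1$ and $K_2=0$ elsewhere.

Here $\bar x_1\to1/2$ and $\bar x_2\to\frac12\mathbf 1_{\{2\}}$. By Lemma 1 with $\eta=1/m$, the eigenvalues of $G$ and $\tilde G$ lie between positive constants with probability tending to one. On this event $x^\dagger\in\mathcal L_z$, so $r_z=0$.

Since $\|x_2\|_m\le1$, the equations (2) give

$$\|x_z-x^\dagger\|_m\ge\langle x_z-x^\dagger,x_2\rangle_m=\langle\xi,x_2\rangle_m .$$

The sample values of $x_2$ are obtained from the outputs by a matrix $0\preceq A\preceq I$ that depends only on the inputs. Given the inputs, $\langle\xi,x_2\rangle_m$ therefore has mean $\operatorname{tr}A/(4m)$ and variance $O(1/m)$.

By (11), $\tilde T_2\succeq(T_2-\alpha)/2$. So each eigenvalue of $T_2$ above $3\alpha$ contributes at least $1/2$ to $\operatorname{tr}A=\operatorname{tr}\tilde T_2(\tilde T_2+\alpha)^{-1}$. The number of these eigenvalues is of order $\alpha^{-1/\beta}$. The norms $\|\cdot\|$ and $\|\cdot\|_m$ are equivalent on $\mathcal L_z$, so for some $c_\beta>0$, with probability tending to one,

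$$\|x^\dagger-x_z\|-r_z\ge c_\beta\,m^{\theta/\beta-1}\gg m^{-1/2}.$$

Thus the exponent $1/2$ in the range $\alpha\ge m^{-1/2}$ of Remark 1 cannot be increased.

**Example 2: a degenerate Gram matrix.** Take two different translation-invariant kernels on the circle, uniform inputs, $x^\dagger(u)=\frac12\cos2\pi u$ and a fixed $\alpha$. Both $\bar x_j$ are multiples of $x^\dagger$, so $\bar\gamma=0$. By (12), $\gamma_z=O(1/m)$ in probability, and the conditioning assumption of [4, 7] fails. Theorem 2 nevertheless gives an excess squared error of order $1/m$ in probability.

**Example 3: Gaussian and polynomial kernels.** These are the kernels used in the experiments of [4]. Fix finitely many of them on $U=[0,1]^d$, and let $\rho_U$ have a density bounded below. In this example the constants depend on the kernels, $d$ and the density bound.

The functions in the unit ball of $X_{K_+}$ have entire extensions that are uniformly bounded on each polydisc. So each is uniformly within $Ce^{-n}$ of a polynomial $P$ of degree at most $n$ in every variable. Expansion in Legendre polynomials gives $\|P\|_\infty\le Cn^d\|P\|$. Hence

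$$\|f\|_\infty\le Cn^d\big(\|f\|+e^{-n}\|f\|_{K_+}\big),$$

and $N_+=C\log^{2d}(e/\tau)$ is admissible in Lemma 2.

For the predictors (1) we have $\alpha\|x_j\|_{K_j}^2\le1$, so that $\|f_a\|_{K_+}^2\le|a|^2/\alpha\le\|f_a\|_m^2/(\alpha\gamma_z)$. Thus (18) holds whenever $\alpha\gamma_z\ge\tau$. For any fixed $B>0$ and $\eta$, and all large $m$, with confidence $1-\eta$,

$$\alpha\gamma_z\ge m^{-B}\quad\Longrightarrow\quad\|x^\dagger-x_z\|^2\le r_z^2+C_B\,\frac{\log^{2d}m}{m}\,\log\frac{\log m}{\eta}.$$

For these kernels, polynomial ill-conditioning costs only logarithmic factors.

## 4. DISCUSSION

In the worst case over kernels and distributions, no rule for the coefficients improves on the order of the remainder of plain MKL-LFS when $\eta\le1/p$. For larger $\eta$, the second terms of (15) and (19) differ by a factor of at most order $\log p$, and we have not closed this gap.

The lower bound concerns predictors in $\mathcal L_z$, which is the class considered in [4]. Predictors outside the span can do better, as is known for fixed candidates [21].

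Theorem 2 does not give the dependence of $C_\eta$ on $\eta$, and Theorem 1 is informative only for $p<m$. Finally, condition (5) excludes discontinuous filters such as the spectral cut-off, for which a substitute for Lemma 1 would be needed.
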